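# The Logarithmic Loss in the Online Prize-Collecting Reduction Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi, Liaghat, and Panigrahi showed that an online network design algorithm that is α-competitive against the fractional optimum yields an $O(\alpha\log n)$-competitive algorithm for the prize-collecting variant. The extra logarithm has since been removed for several specific problems. We prove that it cannot be reduced in general. For every α between $(\log\log n)^2$ and $2^{c\sqrt{\log n}}$, we construct a graph and a family of demands in their framework that admit such an α-competitive algorithm. With penalties, every randomized algorithm has competitive ratio $\Omega(\alpha\log n)$ on this family, even against the integral optimum.

A nearly logarithmic loss already occurs for group Steiner tree on trees of depth two, with groups drawn from a prescribed family. There, penalties raise the competitive ratio from $O(\log\log n)$ to $\Omega(\log n)$.

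## 1 Introduction

In a prize-collecting (PC) network design problem, a demand may be declined in exchange for a penalty. Online, this gives the algorithm a second task: besides deciding how to serve demands, it must decide which ones to serve. We ask how much this second task can cost.

Hajiaghayi, Liaghat, and Panigrahi [10] gave a general upper bound. Call an algorithm *strongly α-competitive* if it pays at most α times the optimum of the cut relaxation. Their reduction turns any such algorithm into an $O(\alpha\log n)$-competitive PC algorithm, for any family of $n$-vertex graphs and any family of efficiently separable $\{0,1\}$ cut requirements.

For the best-studied problems the logarithm is unnecessary. For edge-weighted (EW) Steiner forest, Qian and Williamson [13] match the penalty-free bound of Berman and Coulston [2]. Borst, Eliáš, and Venzin [3] avoid the loss for node-weighted (NW) Steiner forest, and Borst and Venzin [4] treat set cover. For the related rent-or-buy model there is even a generic randomized reduction with constant loss [1]. The lower bounds of [6, 11] apply to PC problems, but they hold without penalties too, so they do not separate the two settings. We know of no published super-constant lower bound on the loss in the reduction of [10].

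**Our Techniques and Contributions.** Our main result is that this reduction is optimal.

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$ and all α with $(\log\log n)^2\le\alpha\le 2^{c\sqrt{\log n}}$, there are a node-weighted $n$-vertex graph and a family of efficient demand functions for which:*

1. *the problem without penalties has a deterministic strongly α-competitive algorithm;*
2. *every randomized algorithm for the PC problem has competitive ratio $\Omega(\alpha\log n)$ against the integral optimum, even with an oblivious adversary and equal penalties.*

The bound applies to all PC algorithms, including those that use no black box. The range of α contains $(\log n)^t$ for every constant $t>0$, and hence every ratio to which [10] applies its reduction.

The demands in Theorem 1 are designed for the proof: each is a batch of directed connectivity requests. Part of the construction gives a slightly smaller loss for a standard problem.

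**Theorem 2.** *For all large $n$ there are an edge-weighted $n$-vertex tree of depth two and a family of groups with the following property. Online group Steiner tree with groups from this family has a deterministic strongly $O(\log\log n)$-competitive algorithm, while every randomized algorithm for its PC variant has competitive ratio $\Omega(\log n)$.*

| Problem | Without penalties | With penalties |
|---|---|---|
| EW Steiner forest | $O(\log n)$ [2] | $O(\log n)$ [13] |
| NW Steiner forest | $O(\log^2 n)$ [3] | $O(\log^2 n)$ [3] |
| Any efficient family | strongly α | $O(\alpha\log n)$ [10] |
| Family of Theorem 1 | strongly α | $\Omega(\alpha\log n)$ |
| Family of Theorem 2 | strongly $O(\log\log n)$ | $\Omega(\log n)$ |

**Table 1.** The effect of penalties on the competitive ratio.

The difficulty is that the penalty-free algorithm must handle every subsequence of the hard PC sequence, including the one that the optimum serves. We make that subsequence reveal the future. Each demand *vetoes* a tiny fraction of the possible continuations. With penalties, the adversary issues all demands and reveals nothing, and the optimum declines the few that veto the true continuation. Without penalties, the adversary must either omit those demands, which narrows the future to a short list, or let the optimum grow.

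A tight bound needs three ingredients.

- Knowing a short list must save $\Omega(\alpha)$ in each of $\Theta(\log n)$ phases. For this we adapt the point–line construction that Hoppenworth, Long, Mahabadi, and Tarnawski [11] introduced for online directed Steiner network.
- Defying one veto must raise the *fractional* optimum by a constant. A decision tree with $q$ continuations per phase would allow only $\log n/\log q$ phases. We encode the continuations in many ternary trees instead. The encoding uses colorings modeled on the Ruzsa–Szemerédi graphs of Fischer *et al.* [8] and on matching vectors [7], together with a random tree code in the spirit of Schulman [14].
- The structure that enforces the vetoes must itself be easy to solve online. Section 3 builds this structure and derives Theorem 2 from it.

We do not determine the loss for α outside the stated range, in particular for constant α.

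## 2 Network Design with Path Requests

**Problem.** We use the model of [10]. In a node-weighted graph $G=(V,E)$, let $\delta(S)$ be the set of neighbors of $S$ outside $S$. A demand is a function $f:2^V\to\{0,1\}$, and it imposes $x(\delta(S))\ge f(S)$ for all $S$. It is *efficient* if $f(\emptyset)=f(V)=0$ and both evaluation and separation take polynomial time.

**Online Setting.** The graph and the family of allowed demands are known in advance, and purchases are irrevocable. In the PC problem, an arriving demand is either served at once or its penalty is paid. We write $OPT^*$ for the fractional optimum without penalties. We do not restrict the running time of online algorithms. Theorem 1 matches the following bound.

**Theorem 3 ([10, Theorem 3]).** *If a family of graphs and efficient demands has a strongly α-competitive algorithm, then its PC variant has a strongly $O(\alpha\log|V|)$-competitive algorithm.*

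We describe our demands using a node-weighted digraph $H$. A *request* is a pair $(X,Y)$ of vertex sets joined by at least one directed path, possibly a single vertex. A vertex set *serves* the request if it contains such a path. A *cut* of the request is a set meeting all such paths. For requests in mutually disconnected parts of $H$, their *disjunction* $(X\cup X',Y\cup Y')$ is served exactly when one of them is. Each demand will be a set of polynomially many requests, all of which must be served.

These demands fit the model. Form $G$ from the vertices of $H$ by attaching a zero-weight twin to each vertex, with no other edges. Set $f(S)=1$ exactly when $S$ is the set of twins of a cut $C$ of one of the requests. Then $\delta(S)=C$, so the constraints say that $x(C)\ge1$ for every cut. A $0/1$ vector satisfies them exactly when it serves all the requests. Evaluation is a reachability test and separation is a minimum vertex cut computation, so $f$ is efficient.

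We use one known algorithm.

**Theorem 4 ([5]; see also [9]).** *Online fractional set cover with at most $\Delta\ge 2$ variables per constraint has a deterministic algorithm that only increases variables and is $O(\log\Delta)$-competitive against the fractional optimum.*

We also use the standard random construction of dispersers (cf. [15]).

**Lemma 1.** *Let Σ be finite, $\eta\in(0,1)$, $M\le N$, and $\eta M\ge3(\ln N+\ln|\Sigma|+1)$. There are sets $S_1,\dots,S_N\subseteq\Sigma$ such that:*

*(a) every element lies in at most $2\eta N$ of the sets;*

*(b) for every integer $e\ge1$ and every set $J$ of $2eM$ indices, fewer than $2M$ elements are* rare *for $J$, meaning that they lie in $S_k$ for at most $e$ indices $k\in J$.*

*Proof.* Put each element in each set independently with probability η. Property (a) fails with probability at most $|\Sigma|\exp(-\eta N/3)<1/2$. The probability that some $M$ sets all miss some $M$ elements is at most $N^M|\Sigma|^M\exp(-\eta M^2)<1/2$. Fix an outcome avoiding both events.

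Split $J$ into $2e$ blocks of size $M$. Each block misses fewer than $M$ elements, and each rare element is missed by at least $e$ blocks. This gives (b). ∎

**Parameters.** Logarithms have base two unless written $\ln$. Let $L$ be a large power of two and let $A$ be an integer with $1\le A\le2^{\sqrt L}$. Put $B=AL$ and $P=\log L$. Each construction will specify an integer $g$ with $B^7\le g\le2^{O(\log B\log\log B)}$. Set

$$E_p=g^{6p+1}\quad(0\le p\le P),\qquad E=E_P,\qquad N=AE^3 .$$

Then $\log N=O(\log L\cdot\log B\log\log B)$, which is both $O(\log^3B)$ and $O(L)$.

## 3 A Separation for Group Steiner Tree

**The Forest.** Let $T$ be the ternary tree of words over $\mathbb Z_3$ of length at most $L$. The *cone* of a node consists of the node and its descendants. Apply Lemma 1 with $\Sigma=T$, $\eta=1/(gB^2)$ and $M=g^2$ to obtain $R_1,\dots,R_N\subseteq T$. The hypothesis holds because $\eta M\ge B^5$.

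Take a set Γ of at most $g$ copies of $T$. The digraph $H$ contains the following vertices.

- Each node of each copy is an isolated vertex of weight $1/|\Gamma|$. The tree structure is used only to describe demands.
- For $p=0,\dots,P+1$ there is a *gate* $p$ of weight $2^{p+2}$.
- Gate $p$ has an arc to a *ticket* $(p,k)$ for every $k\in[N]$. The ticket has weight $g^{-6(p+1)}$ if $p\le P$, and weight zero if $p=P+1$.

A *forest demand* has an index $k\in[N]$, a nonempty word $\rho_\gamma$ in each tree $\gamma\in\Gamma$, and a collection of *targets*. A *crown* in tree γ is a connected set of nodes whose topmost node is $\rho_\gamma$. Each target is a union of one or two crowns.

For each γ, the targets must include the *basic crown*. It consists of the nodes ω in the cone of $\rho_\gamma$ such that the path from $\rho_\gamma$ to ω, excluding $\rho_\gamma$, avoids $R_k$.

For every target $C$ the demand has one request: buy a node of $C$, or buy gate $p$ and ticket $(p,k)$ for some $p$.

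**Lemma 2.** *Let $x$ be fractionally feasible for a nonempty set of forest demands. Then $x$ costs at least 1. If it costs at most $2^p$, where $p\le P$, there is a set of at most $E_p$* exempt *indices such that $x(C)\ge1/2$ for every target $C$ of every demand with a non-exempt index.*

*Proof.* The nodes of any one tree, together with all gates, form a cut. Averaging these constraints over Γ gives the first claim.

The gates $p,\dots,P+1$ have total $x$-value at most $1/4$. Call $k$ exempt if the tickets $(p',k)$ with $p'<p$ have total value at least $1/4$. These tickets weigh at least $g^{-6p}$, so at most $2^{p+2}g^{6p}\le E_p$ indices are exempt. Those gates, those tickets and $C$ form a cut, which proves the second claim. ∎

The next lemma is the usual centroid splitting argument, run online.

**Lemma 3.** *Suppose the nodes of a tree carry masses that start at zero and increase over time. One can maintain a growing set of nodes that meets every connected set of mass at least $1/4$ and has size at most 8 times the total mass.*

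*Proof.* Consider the components left after deleting the chosen nodes. While one has mass $m\ge1/4$, choose its centroid, which leaves pieces of mass at most $m/2$.

Use the potential $\sum\max\{0,\text{mass}-1/8\}$, summed over components. It grows by at most the mass added. Choosing a centroid lowers it by $m-1/8$ if no piece has mass above $1/8$, by at least $m/2$ if one does, and by at least $1/8$ if several do. Each choice therefore lowers it by at least $1/8$. ∎

**Algorithm.** Stage $p$ consists of the arrivals after which $2^{p-1}<OPT^*\le2^p$. Once $OPT^*>L$, we buy gate $P+1$ and its free tickets. This costs $8L$ and serves everything.

At the start of a stage $p\le P$, we buy gate $p$ and start new instances of Theorem 4 and, in every tree, of Lemma 3. We also give every pair $(\gamma,\rho)$ an empty *sample* of indices. A sample is *full* when it has $2E_pg^2$ distinct indices. Its *candidates* are then ρ and the nodes that are rare for it.

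A demand with index $k$ is handled as follows.

1. If the sample of some $(\gamma,\rho_\gamma)$ is not full, insert $k$ into that sample and buy ticket $(p,k)$.
2. Otherwise, give the fractional algorithm one constraint per target. Its variables are ticket $(p,k)$ and, for each crown of the target, the nodes of that crown that are candidates of its root. Buy the ticket if its value reaches $1/2$, and buy the nodes chosen by Lemma 3.

If the ticket is not bought in step 2, each target has a crown of mass at least $1/4$. Hence the demand is served.

**Analysis.**

**Lemma 4.** *The algorithm is strongly $O(\log g)$-competitive on every sequence of forest demands.*

*Proof.* It suffices to show that stage $p\le P$ costs $O(2^p\log g)$. Let $x$ be an optimal fractional solution at the end of the stage, and apply Lemma 2.

*Step 1.* The total $x$-mass on the trees is at most $gL$. Cones at equal depth are disjoint, so at most $2gL^2\le g^2$ pairs $(\gamma,\rho)$ with ρ nonempty have cones of mass at least $1/2$. A non-exempt index can enter only the samples of these pairs. Step 1 thus buys at most $E_p+2E_pg^4\le3g^{6p+5}$ tickets, of total weight at most 1.

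*Step 2.* By Lemma 1(b), each constraint has $O(g^2)$ variables. Rounding loses a constant factor. It remains to find a solution to these constraints of cost $O(2^p)$.

Take the tickets $(p,k)$ of all exempt indices, at cost at most 1. In each tree γ, apply Lemma 3 to $x$ and close the resulting set under lowest common ancestors, which at most doubles its size. Call the result $U_\gamma$. These sets have total weight at most $16\cdot2^p$.

Consider a constraint with a non-exempt index. One of its crowns, say with root ρ in tree γ, has $x$-mass at least $1/4$ and so meets $U_\gamma$. Let $u\in U_\gamma$ be the lowest common ancestor of the nodes of $U_\gamma$ in the cone of ρ. Every crown rooted at ρ that meets $U_\gamma$ contains $u$.

This applies to our crown. It also applies to the basic crown of every non-exempt index $k'$ in the sample of $(\gamma,\rho)$. So either $u=\rho$, or $u\notin R_{k'}$ for all those $k'$, in which case $u$ is rare for the sample. In both cases $u$ is a candidate, and it satisfies the constraint. ∎

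*Proof of Theorem 2.* Take $A=1$, $g=L^7$ and $|\Gamma|=1$. Join a new root to all nodes of $T$ and all gates, and join each gate to its tickets. Give each edge the weight of its lower endpoint. This tree has depth two and $2^{O(L)}$ vertices, so after padding we may take $L=\Theta(\log n)$.

The group $(\rho,k)$ consists of the basic crown for ρ and $k$, together with the tickets $(p,k)$ for all $p$. Its cut constraints are those of a forest demand with one target. Lemma 4 gives the ratio $O(\log L)$.

For the lower bound we follow a random path, as is standard for set cover [12]. Choose a uniform leaf $y$ of $T$. In phase $j=1,\dots,L$, issue the groups $(y_{\le j},k)$ for all $k\in[N]$, each with penalty $1/N$. By Lemma 1(a), at most $2N/(gL)$ sets $R_k$ contain a nonempty prefix of $y$. Buying $y$ and declining those indices costs at most 2.

Fix a deterministic algorithm. Call phase $j$ *covered* if, at its end, the algorithm owns a node in the cone of $y_{\le j}$. A node bought in phase $j$ covers phase $j+r$ with probability at most $3^{-r}$. So the expected number of covered phases is at most $3/2$ times the expected cost.

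The number of uncovered phases is at most twice the cost. This is clear if the cost exceeds $L$. Otherwise the algorithm does not own gate $P+1$, so it has at most $Lg^{6P+6}\le N/2$ usable tickets. It then pays at least $1/2$ in penalties in each uncovered phase.

The expected cost is therefore at least $2L/7$. Averaging extends this to randomized algorithms. ∎

## 4 An Asymptotically Tight Lower Bound

Fix a prime $q\in[B^{12},2B^{12}]$. We call the elements of $\mathbb F=\mathbb F_q$ *symbols*.

**The Label Gadget.** We need a digraph in which any short list of symbols is cheap to serve, but an unexpected symbol forces a new purchase. The gadget and its Johnson-type analysis follow [11]. Our version uses parallel lines and lets a symbol be served in any of several directions.

Let $s=B^4$ and $d=\lceil\log s\rceil$. Choose $s$ distinct $d$-subsets $I\subseteq[2d]$, with indicator vectors $u_I\in\mathbb F^{2d}$. The gadget has two kinds of vertices.

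- For $z\in\mathbb F^{2d}$ and $\sigma\in\mathbb F$ there is a *point vertex* $(z,\sigma)$ of weight $q^{-2d}$.
- For each line ℓ in a chosen direction $u_I$, and each polynomial φ of degree at most $d$ on ℓ, there is a *line vertex* $(\ell,\varphi)$ of weight $1/(sq^{2d-1})$. Its *lead* is the coefficient of $\lambda^d$ in $\varphi(z+\lambda u_I)$, which does not depend on $z\in\ell$.

There is an arc from $(z,\varphi(z))$ to $(\ell,\varphi)$ for each $z\in\ell$. The request $(b,z)$ asks for a path from a point vertex over $z$ to a line vertex with lead $b$. A vertex set *serves the symbol* $b$ if it serves $(b,z)$ for all $z$.

Call $b$ *fresh* for a set $Z$ if every $Z'\supseteq Z$ that serves $b$ and weighs at most $B$ adds weight at least $1/4$ to $Z$.

**Lemma 5.** *(a) Any $s$ symbols can be served together by a set of weight 2. (b) For every $Z$, at least three quarters of the symbols are fresh.*

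*Proof.* (a) Index the symbols as $b_I$ and let $\psi(z)=\sum_Ib_I\prod_{t\in I}z_t$. On each line in direction $u_I$, the restriction of ψ has lead $b_I$. Buy all $(z,\psi(z))$ and all these restrictions.

(b) We may assume that $Z$ weighs at most $B$. Call a point *light* if $Z$ has at most $4B$ point vertices over it. At least three quarters of the points are light. Put $\theta=q/(4Bs)$. Call a line vertex *rich* if at least θ of its neighbors belong to $Z$ and lie over light points.

A line has at most $32B^2s$ rich vertices. Suppose it had $r=32B^2s+1$. Two of them share at most $d$ neighbors, and $(r-1)d\le\theta$. Together they would have at least

$$r\theta-\binom r2d\ \ge\ r\theta/2\ >\ 4Bq$$

neighbors in $Z$ over light points of the line, which is impossible.

Call $b$ *lucky* at $z$ if it is the lead of a rich vertex on a line through $z$. Each point has at most $32B^2s^2\le q/16$ lucky symbols. By Markov's inequality, at least three quarters of the symbols are lucky at no more than a quarter of the points.

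Let $b$ be such a symbol, and let $Z'\supseteq Z$ serve it with weight at most $B$. Then $Z'$ has at most $Bsq^{2d-1}$ line vertices. Those that are not rich serve at most $\theta Bsq^{2d-1}=q^{2d}/4$ light points through point vertices of $Z$. Discard these points, the points that are not light, and the points where $b$ is lucky. At least a quarter of all points remain, and each needs a point vertex outside $Z$. ∎

**Encoding Symbols in Ternary Trees.** The next lemma lets a pair of ternary letters single out one of the $q$ symbols.

**Lemma 6.** *There are a set Ω of size $2^{O(\log q\log\log q)}$, colorings $\chi_i:\Omega\to\mathbb Z_3$, and permutations $\tau_i$ of Ω, for $i\in\mathbb F$, such that for all $a\in\Omega$,*

$$\chi_{i'}(\tau_ia)=\chi_{i'}(a)\iff i'=i .$$

*Proof.* Let $m$ be the least multiple of 3 above $36\ln q$. By Hoeffding's inequality and a union bound, there are words $w_i\in\{0,1\}^m$ whose pairwise distances lie in $[m/3,2m/3]$.

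Let $\Omega=\mathbb Z_m^{[m]\times\{0,1\}}$. Divide $\mathbb Z_m$ into three intervals of length $m/3$, and let $\chi_i(a)$ be the interval containing $\sum_ta_{t,w_i(t)}$. Let $\tau_i$ add 1 to each coordinate $(t,1-w_i(t))$.

The map $\tau_i$ increases the sum for $i'$ by the distance between $w_i$ and $w_{i'}$. If $i'=i$, the sum is unchanged. Otherwise it moves by a cyclic distance of at least $m/3$ and leaves its interval. ∎

From now on $\Gamma=\Omega\times[B^7]$ and $g=|\Gamma|$. A *history* is a word $v\in\mathbb F^j$ with $1\le j\le L$; its *level* is $j$. For each $h\in[B^7]$ we will fix *offsets* $c_h(v)\in\mathbb Z_3$. The *name* of $v$ in the tree $\gamma=(a,h)$ is the word of length $j$ whose $t$-th letter is

$$\chi_{v_t}(a)+c_h(v_{\le t}).$$

Write $T_\gamma(v)$ for the cone of this name.

Let $\mathcal S$ be a set of histories closed under nonempty prefixes. Level $j$ *collides* in γ if two distinct level-$j$ histories of $\mathcal S$ have names agreeing in the first $j-1$ letters. It *branches* if some such pair differs in the last letter. Let $\mathrm{col}_\gamma$ and $\mathrm{br}_\gamma$ count these levels. We write $\mathbb E_\gamma$ for the average over Γ.

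**Lemma 7.** *The offsets can be chosen so that every such $\mathcal S$ of size at most $L^3$ satisfies $\frac23\,\mathbb E_\gamma\mathrm{col}_\gamma\le1+\mathbb E_\gamma\mathrm{br}_\gamma$.*

*Proof.* Choose all offsets independently and uniformly, and fix $a$ and $\mathcal S$. The offsets of histories shorter than $j$ determine whether level $j$ collides. If it does, it branches with conditional probability at least $2/3$.

Hence the variables $\frac23\mathrm{col}_{(a,h)}-\mathrm{br}_{(a,h)}$ have mean at most zero. They lie in $[-L,L]$ and are independent over $h$. By Hoeffding's inequality, their average exceeds 1 with probability at most $\exp(-B^5/2)$. There are only $\exp(O(B^4\log B))$ pairs $(a,\mathcal S)$, so some choice works for all of them. Now average over $a$. ∎

**The Instance.** The digraph $H$ has four mutually disconnected parts:

- the forest of Section 3 on Γ, with its gates and tickets;
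- the *lock*, a copy of the label gadget;
- the *market*, a second copy with all weights multiplied by $A$;
- an isolated *voucher* $(j,k)$ of weight $A/N$ for each $j\in[L]$ and $k\in[N]$.

Freshness in the market refers to the unscaled weights. Each label gadget has $q^{O(d)}=2^{O(\log^2B)}$ vertices, so $H$ has $2^{O(L)}$ vertices.

Apply Lemma 1 with $\Sigma=\mathbb F$, $\eta=B^{-2}$ and $M=B^3$ to obtain $K_1,\dots,K_N\subseteq\mathbb F$. There is a demand $D(v,k,b)$ for every history $v$, index $k$ and symbol $b$. Let $j$ be the level of $v$. The demand has two parts.

Its *forest part* is the forest demand with index $k$ whose words $\rho_\gamma$ are the names of $v$. For $j<j'\le L$ and $\sigma\in\mathbb Z_3$, let $C_\gamma(j',\sigma)$ be the crown obtained from $T_\gamma(v)$ by deleting all nodes whose $j'$-th letter exists and equals σ. Besides the basic crowns, the targets are the *vetoes*

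$$C_{(a,h)}(j',\sigma)\cup C_{(\tau_ia,h)}(j',\sigma)\qquad\text{for all } i\in K_k \text{ and all } j',\sigma,a,h. \tag{1}$$

Its *payment part* has one request for each pair of points $z,z'$. This is the disjunction of lock request $(b,z)$, market request $(v_j,z')$, and voucher $(j,k)$. Thus the payment part is served exactly when the lock serves $b$, the market serves $v_j$, or the voucher is bought.

**The Lower Bound with Penalties.**

**Lemma 8.** *Every randomized PC algorithm for these demands has competitive ratio at least $AL/56$.*

*Proof.* Split $[N]$ into $A$ equal blocks, and choose $y\in\mathbb F^L$ uniformly. There are $L$ phases of $A$ rounds each. In round $r$ of phase $j$, draw a new uniform symbol $b_{j,r}$ and issue $D(y_{\le j},k,b_{j,r})$ for all $k$ in block $r$. Every penalty is $A/N$.

*The optimum.* Buy the name of $y$ in every tree, at cost 1. Serve all $B$ symbols $b_{j,r}$ in the lock, at cost 2. Decline an index $k$ if $K_k$ contains a letter of $y$, or if $R_k$ contains a nonempty prefix of a name of $y$. By Lemma 1(a), there are at most $4LN/B^2$ such indices. Each occurs $L$ times, so the penalties total at most 4.

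For the other indices, the purchased leaves lie in all basic crowns. They also meet every veto (1): since $y_{j'}\ne i$, Lemma 6 shows that the two relevant leaves have different $j'$-th letters. So the optimum is at most 7.

*The algorithm.* Fix a deterministic algorithm. Call round $(j,r)$ *good* if $y_j$ is fresh for the market vertices owned before phase $j$, and $b_{j,r}$ is fresh for the lock vertices owned before the round. Applying Lemma 5(b) twice, a round is good with probability at least $9/16$.

We claim that the cost is at least a quarter of the number of good rounds. This is clear if the cost exceeds $B$. Otherwise, consider a phase $j$ containing a good round.

- If the market serves $y_j$ by the end of the phase, the algorithm spent at least $A/4$ there during the phase. This accounts for all its rounds.
- If not, consider each good round separately. If the lock serves $b_{j,r}$ by the end of the round, the algorithm spent at least $1/4$ there during the round. Otherwise it paid a voucher or a penalty for each of the $N/A$ demands, which costs 1.

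No purchase is counted twice, so the claim holds. The expected cost is at least $B/8$, and averaging extends this to randomized algorithms. ∎

**Algorithm.** We now give the algorithm without penalties. If several triples describe the same demand, it uses a fixed one. The forest parts are served by Lemma 4.

For the payment parts, keep a *list* of indices for each history, initially empty. To *close* a level is to buy all its vouchers, at cost at most $A$. When $D(v,k,b)$ arrives with $v$ at level $j$:

1. If the market already serves $v_j$, or voucher $(j,k)$ is owned, stop.
2. Buy voucher $(j,k)$ and add $k$ to the list of $v$.
3. If this list now has $2EB^3$ indices, then $v$ *fires*. Serve in the market all letters of $v$ and all symbols that are rare for the list with respect to the sets $K_k$. Close level $j$.
4. Otherwise, if $E+L$ histories at level $j$ have nonempty lists, declare the level *crowded* and close it.

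Step 3 serves at most $L+2B^3\le s$ symbols, at cost at most $2A$. The levels that are never closed use at most $L(E+L)\cdot2EB^3$ vouchers, of total weight at most 1. If $m$ levels are closed, the payment parts therefore cost at most

$$1+3Am. \tag{2}$$

**Analysis.** It remains to charge each closed level a constant amount of the fractional optimum.

**Lemma 9.** $m\le25\,OPT^*$.

*Proof.* Since $m\le L$, assume $OPT^*\le L$. Let $x$ be an optimal fractional solution, apply Lemma 2 with $p=P$, and put $\mu=2x$. At most $E$ indices are exempt, and every target of a demand with a non-exempt index has μ-mass at least 1. Let $\mu_\gamma$ be the total mass of tree γ, so that $\mathbb E_\gamma\mu_\gamma\le2\,OPT^*$.

Every fired history has a non-exempt index in its list. Lists at one level are disjoint, so each crowded level has $L$ histories with a non-exempt index; select $L$ of them. Let $\mathcal S$ consist of the nonempty prefixes of the fired and selected histories. Each level closes at most once, so $|\mathcal S|\le L^3$. The basic crowns give

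$$\mu(T_\gamma(v))\ge1\qquad\text{for all } v\in\mathcal S,\ \gamma\in\Gamma. \tag{3}$$

We may assume that $\mathcal S$ is nonempty. Its names in γ, together with the empty word, form a tree with at least $1+\mathrm{br}_\gamma$ leaves. The cones of these leaves are disjoint, so $\mu_\gamma\ge1+\mathrm{br}_\gamma$. Lemma 7 yields

$$\mathbb E_\gamma[\mu_\gamma+\mathrm{col}_\gamma]\ \le\ \tfrac52\,\mathbb E_\gamma\mu_\gamma\ \le\ 5\,OPT^*. \tag{4}$$

*Crowded levels.* Fix γ. If some crowded level does not collide, its selected histories have $L$ distinct names, and (3) gives $\mu_\gamma\ge L$. Otherwise all crowded levels collide. In either case there are at most $\mu_\gamma+\mathrm{col}_\gamma$ crowded levels. By (4), their number is at most $5\,OPT^*$.

*Fired histories.* The fired histories have distinct levels and form a forest Φ under the prefix order. Let $\Phi'$ be those with at most one child in Φ. Then $|\Phi'|\ge|\Phi|/2$. For $v\in\Phi'$ define

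$$Q_\gamma(v)=\begin{cases}T_\gamma(v)&\text{if } v \text{ has no child},\\ T_\gamma(v)\setminus T_\gamma(v')&\text{if its child is } v',\end{cases}$$

and put $\beta_\gamma(v)=\min\{1,\mu(Q_\gamma(v))\}$.

We first show that $\mathbb E_\gamma\beta_\gamma(v)\ge1/2$. If $v$ has no child, this follows from (3). Otherwise let its child $v'$ have level $j'$ and last letter $i$.

The history $v$ fired before $v'$. Indeed, once $v'$ fires, the market serves the last letter of $v$, and the list of $v$ stops growing. The list of $v'$ thus grew after $v$ fired, so $i$ was not rare for the list of $v$. Hence $i\in K_k$ for more than $E$ indices $k$ in that list, and one of them is not exempt. The vetoes (1) of the corresponding demand $D(v,k,b)$ have μ-mass at least 1.

Given $(a,h)$, take $\sigma=\chi_i(a)+c_h(v')$. By Lemma 6, this is the last letter of the name of $v'$ in both $(a,h)$ and $(\tau_ia,h)$. The veto with these parameters is therefore contained in $Q_{(a,h)}(v)\cup Q_{(\tau_ia,h)}(v)$. Consequently

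$$\beta_{(a,h)}(v)+\beta_{(\tau_ia,h)}(v)\ge1.$$

Since $\tau_i$ is a permutation, averaging gives $\mathbb E_\gamma\beta_\gamma(v)\ge1/2$.

Next fix γ. We claim that the sets $Q_\gamma(v)$, for those $v\in\Phi'$ whose level does not collide, are disjoint. Take two such histories $v$ and $w$, with $v$ shorter.

- If $v$ is a prefix of $w$, then so is its unique child $v'$. Hence $Q_\gamma(w)\subseteq T_\gamma(v')$, which misses $Q_\gamma(v)$.
- Otherwise, the prefix of $w$ at the level of $v$ is a different member of $\mathcal S$. That level does not collide, so the two names differ and the cones are disjoint.

At most $\mathrm{col}_\gamma$ members of $\Phi'$ lie on colliding levels. Therefore $\sum_{v\in\Phi'}\beta_\gamma(v)\le\mu_\gamma+\mathrm{col}_\gamma$. Averaging and using (4) gives $|\Phi|/4\le5\,OPT^*$. Adding the crowded levels proves the lemma. ∎

*Proof of Theorem 1.* Choose a constant $C_0\ge1$ such that the graph $G$ obtained from $H$ has at most $2^{C_0L}$ vertices, and set $c=1/\sqrt{2C_0}$. Given $n$ and α, let $L$ be the largest power of two not exceeding $(\log n)/C_0$, and let $A=\lfloor\alpha/152\rfloor$. Then $1\le A\le2^{\sqrt L}$. Pad $G$ to $n$ vertices.

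On a nonempty sequence, $OPT^*\ge1$ by Lemma 2. By (2) and Lemmas 4 and 9, our algorithm has strong competitive ratio at most $76A+O(\log g)$. Since $\log L\le\log\log n\le\sqrt\alpha$, we have

$$\log g=O(\log B\log\log B)=O(\sqrt\alpha\log\alpha).$$

The ratio is thus at most α for large $n$. By Lemma 8, every PC algorithm has competitive ratio at least $AL/56=\Omega(\alpha\log n)$. ∎
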